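# Exact Long-Delay Decay Rates of Homogeneous Positive Systems With FIFO Delays and of Linear Positive Systems With Generic Periodic Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable homogeneous cooperative systems remain stable under bounded time-varying delays, but the standard estimates of their decay rate use only an upper bound on the delay. This paper determines the rate that a given delay actually produces, to leading order as the delay becomes long. We consider systems of degree one with a single delay and static loop gain $\rho\in(0,1)$. For Lipschitz first-in-first-out (FIFO) delays, bounded or not, the rate is given by an iteration count. Our main result concerns linear positive systems with generic periodic delays that need not be FIFO. Their rescaled rate converges to the root of $\rho e^{P(\eta)}=1$, where $P$ is a pressure function of the circle map $t\mapsto t-\tau(t)$. Nonlinear systems with the same gain can be strictly slower. We find the best bound valid for all of them, and their exact rate for generic smooth periodic delays when $\rho$ is close to one and a positive eigenvector condition holds. The FIFO result is also proved in discrete time.

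## I. Introduction

Models of concentrations, populations and transmit powers have states that cannot become negative. Such positive systems have a stability theory that is unusually simple, because their trajectories can often be compared componentwise [1], [2].

This simplicity survives the introduction of time delays. A stable positive linear system remains stable under all bounded delays [3], [4]. Mason and Verwoerd [5] proved the same for homogeneous cooperative systems with constant delays. Feyzmahdavian, Charalambous and Johansson [6] extended this to time-varying delays and bounded the decay rate in terms of the maximum delay. Later work treats unbounded delays through an upper envelope [7], and monotone systems that are not homogeneous [8], [9].

These estimates describe the worst delay in a class. They leave open how fast the system decays under the delay that it actually experiences, a quantity which [6] examines by simulation. Exact asymptotics are known for scalar equations with regularly growing delays [10], [11]. For periodic delays with $\dot\tau<1$, the dynamics of the map $t\mapsto t-\tau(t)$ is known to influence the solutions [13], and this map underlies time-transformation methods [14]. To our knowledge, no formula for the rate is available when the delay varies so fast that old information arrives after newer information, even for a scalar linear equation.

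This paper computes the rate to leading order for long delays. For homogeneous cooperative systems of degree one with one delay and static loop gain $\rho\in(0,1)$, the contributions are as follows.

1. For Lipschitz FIFO delays, bounded or not, we show that the state contracts asymptotically by the factor $\rho$ per iteration of $t\mapsto t-\tau(t)$.
2. For Lipschitz periodic delays, we show that the maximum delay can be replaced by an upper rotation number, and that no smaller number works for the whole nonlinear class.
3. Our main result is the exact rate of linear systems under generic periodic delays, FIFO or not. It covers an open dense set of smooth delays and almost every piecewise linear delay. An example shows that some exceptions are unavoidable.
4. For an open dense set of smooth periodic delays, we find the exact rate of nonlinear systems that have a suitable positive eigenvector and are close to the stability boundary.
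5. We prove the discrete-time counterpart of the first result.

The main result is a zero-noise limit theorem for a principal eigenvalue. Such theorems are due to Kifer [15] for hyperbolic systems and to Baladi and Young [16] for expanding maps. Here the map may fold, contract and expand, and no spectral gap is assumed, so we give a direct proof. It adapts the horseshoe construction of Misiurewicz and Szlenk [18].

Section II collects notation and background. Sections III and IV state the continuous- and discrete-time results. Section V contains examples, and Section VI concludes. The proofs are in the Appendix.

## II. Notation and Preliminaries

Inequalities between vectors are componentwise, and $v>0$ means that every $v_i$ is positive. For $v>0$, let $\|x\|_\infty^v=\max_i|x_i|/v_i$. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $\mathbb T=\mathbb R/\mathbb Z$. Powers of maps denote iterates. The letters $c$ and $C$ denote positive constants that may change from line to line.

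A matrix is *Metzler* if its off-diagonal entries are nonnegative. A vector field $f$ is *cooperative* if its Jacobian is Metzler on $\mathbb R^n_+\setminus\{0\}$. It is *homogeneous of degree one* if $f(\lambda x)=\lambda f(x)$ for $\lambda>0$, and *order-preserving* if $f(x)\ge f(y)$ whenever $x\ge y\ge0$.

**Proposition 1** ([5, Proposition 3.1]). *Let $F$ be continuous, continuously differentiable away from the origin, cooperative, and homogeneous of degree one. There is $v>0$ with $F(v)<0$ if and only if there is no nonzero $w\ge0$ with $F(w)\ge0$.*

We also need some one-dimensional dynamics. Let $T:\mathbb T\to\mathbb T$ be continuous. The *multiplier* of an orbit of period $k$, near which $T$ is $C^1$, is the derivative of $T^k$ at one of its points. The orbit is a *sink* if the multiplier has modulus less than one. Its *basin* is the open set of points whose orbits converge to it.

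**Definition 1.** A $C^2$ map $T$ is *hyperbolic* if it has finitely many sinks and, for some $m$, $|(T^m)'|\ge4$ on the complement of their basins.

**Proposition 2.**

- (a) ([20]) *If a continuous circle map has a periodic point, then every recurrent point is a limit of periodic points.*
- (b) ([21], [22]) *For $2\le k\le\infty$, hyperbolic maps are open and dense among the $C^k$ maps of the circle.*

## III. Continuous-Time Case

Consider the system

$$\mathcal G:\quad \dot x(t)=f(x(t))+g\big(x(t-\tau(t))\big),\qquad t\ge0. \tag{1}$$

The delay is continuous and positive, and the *access map* $\theta(t)=t-\tau(t)$ tends to infinity. The delay is *FIFO* if $\theta$ is nondecreasing. A *positive solution* is one whose initial function is continuous and has strictly positive components.

**Assumption 1.** The fields $f$ and $g$ are continuous on $\mathbb R^n$, continuously differentiable away from the origin, and homogeneous of degree one. Moreover, $f$ is cooperative, $g$ is order-preserving, and the *static loop gain*

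$$\rho=\inf\{q>0:\ f(v)+g(v)/q<0\ \text{for some } v>0\} \tag{2}$$

lies in $(0,1)$.

The inequality $\rho<1$ is the stability condition of [6, Theorem 1]. That theorem guarantees every rate $\eta>0$ for which $f(v)+e^{\eta\tau_{\max}}g(v)+\eta v<0$ has a solution $v>0$. All these rates are at most $\ln(1/\rho)/\tau_{\max}$. Throughout, we use the comparison principle for sub- and supersolutions of cooperative systems [2, Chapters 3 and 5].

Define the *hop count* and its envelopes by

$$N(t)=\min\{k\ge0:\theta^k(t)\le0\},\qquad N_-(t)=\min_{s\ge t}N(s),\qquad N_+(t)=\max_{s\le t}N(s).$$

The three functions coincide for FIFO delays.

**Theorem 1.** *Suppose Assumption 1 holds. For every $\ell\ge1$ and $\delta\in(0,1)$ there is $L_0$ with the following property. If $\theta$ is $\ell$-Lipschitz and $\liminf_{t\to\infty}\tau(t)>L_0$, then for every positive solution there are $c,C>0$ such that*

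$$c\,\rho^{N_+(t)}\le\|x(t)\|\le C\rho^{(1-\delta)N_-(t)},\qquad t\ge0. \tag{3}$$

*In particular, if the delay is Lipschitz and FIFO and $\tau(t)\to\infty$, then $\ln\|x(t)\|/N(t)\to\ln\rho$.*

*Proof.* See Appendix A.

**Remark 1.** Counting rounds is a classical source of upper bounds for asynchronous iterations [12]. The last assertion of Theorem 1 is a nonlinear, multivariable analogue of the scalar results in [10], [11], and it needs no regular growth of the delay.

We next turn to long periodic delays. In the rest of this section, $\tau$ denotes a positive, Lipschitz, $1$-periodic *profile*, and (1) is driven by

$$\tau_L(t)=L\,\tau(t/L),\qquad L\to\infty .$$

This scaling preserves the slopes of the delay. Equivalently, the delay is fixed and the system becomes fast. The *actual decay rate* is

$$\eta_L=-\limsup_{t\to\infty}\frac1t\ln\|x(t)\|.$$

By homogeneity and comparison, it is the same for all positive solutions.

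The access map $\theta(s)=s-\tau(s)$ of the profile induces a circle map $T$ of degree one. Set

$$D_k(s)=s-\theta^k(s)=\sum_{j=0}^{k-1}\tau(T^js),\qquad r_-=\lim_{k\to\infty}\frac{\min D_k}{k},\qquad r_+=\lim_{k\to\infty}\frac{\max D_k}{k}.$$

The limits exist by super- and subadditivity, and $\min D_k\le kr_-\le kr_+\le\max D_k$. Up to sign, $[r_-,r_+]$ is the rotation interval of $T$ [19]. It is a single point for FIFO delays.

**Theorem 2.** *Let $\tau$ be a positive Lipschitz periodic profile.*

*(a) Under Assumption 1,*

$$\frac{\ln(1/\rho)}{r_+}\le\liminf_{L\to\infty}L\eta_L\le\limsup_{L\to\infty}L\eta_L\le\frac{\ln(1/\rho)}{r_-}. \tag{4}$$

*For FIFO delays, all four quantities are equal.*

*(b) For every $\rho\in(0,1)$ and $\delta>0$, some planar system satisfying Assumption 1 has gain $\rho$ and $L\eta_L\le(\ln(1/\rho)+2\delta)/r_+$ for all $L$.*

*Proof.* See Appendix B.

Thus $r_+$ is the sharp replacement for $\tau_{\max}$ over the whole class. When $r_-<r_+$, it remains to locate the rate of a given system within (4). We do this first for

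$$\mathcal G_L:\quad\dot x(t)=Ax(t)+Bx(t-\tau_L(t)), \tag{5}$$

where $A$ is Metzler, $B$ is nonnegative and $A+B$ is Hurwitz. Here $\rho$ is the spectral radius of $-A^{-1}B$.

**Assumption 2.** The profile is $C^1$ on each of finitely many closed arcs covering $\mathbb T$. Call the points where its derivative jumps *corners*. The following hold.

- a) No periodic orbit of $T$ contains a corner or has multiplier $\pm1$.
- b) $T$ has finitely many sinks, possibly none, and their basins contain every point at which a one-sided derivative of $T$ vanishes.

The next proposition makes precise the sense in which this assumption is generic.

**Proposition 3.** *Assumption 2 holds whenever $T$ is hyperbolic, and hence on an open dense set of $C^k$ profiles, $2\le k\le\infty$. It also holds for Lebesgue almost every piecewise linear profile with a given set of at least two nodes.*

*Proof.* See Appendix C.

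We can now state the main result.

**Theorem 3.** *Consider the linear system (5) with $0<\rho<1$, and suppose Assumption 2 holds. For every $\eta\ge0$, the limit*

$$P(\eta)=\lim_{k\to\infty}\frac1k\ln\int_0^1e^{\eta D_k(s)}\,ds \tag{6}$$

*exists. Moreover, $\lim_{L\to\infty}L\eta_L=\eta^\star$, where $\eta^\star$ is the unique solution of*

$$\rho\,e^{P(\eta^\star)}=1. \tag{7}$$

*Proof.* See Appendix D.

Equation (7) separates the system from the delay: the system enters only through $\rho$, and the delay only through $P$.

**Remark 2.** The function $P$ is convex, vanishes at zero, and has slopes between $\min\tau$ and $\max\tau$. So (7) has exactly one solution, and the *effective delay* $\ln(1/\rho)/\eta^\star=P(\eta^\star)/\eta^\star$ is nonincreasing in $\rho$. Section V-B shows that it need not be constant. Hence no single number computed from the delay describes its effect on all linear positive systems.

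**Remark 3.** The formal limit of (5) leads to $u(s)=\rho u(\theta(s))$, whose solution is $\rho^{N(s)}$. Its peaks decay at the rate $\ln(1/\rho)/r_+$. On the other hand, $\int_0^\infty e^{\eta s}\rho^{N(s)}ds$ is comparable to $\sum_k\rho^k\int_0^1e^{\eta D_k}ds$, because $N(s+j)$ is the first $k$ with $D_k(s)\ge s+j$. Theorem 3 therefore says that the *uniform* decay rate of (5) converges to the *$L^1$* decay rate of the limit equation.

By Theorem 2(b), formula (7) does not extend to all nonlinear systems. Near the stability boundary, however, they obey a common exact law. Let $r_a$ be the largest average of $\tau$ over a sink of $T$.

**Theorem 4.** *Let $T$ be hyperbolic and let $\kappa\ge1$. Then $T$ has a sink, and there is $\rho_0<1$, depending only on $\tau$ and $\kappa$, with the following property. Suppose Assumption 1 holds with $\rho>\rho_0$, and some $v>0$ satisfies*

$$f(v)+g(v)/\rho=0,\qquad g(v)>0,\qquad \max_i\frac{g_i(v)}{v_i}\le\kappa\min_i\frac{g_i(v)}{v_i}. \tag{8}$$

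*Then $\lim_{L\to\infty}L\eta_L=\ln(1/\rho)/r_a$.*

*Proof.* See Appendix E.

Multiplying $g$ by a positive constant rescales $\rho$ and preserves (8). So for a system satisfying (8), Theorem 4 covers a whole interval of feedback gains below the stability threshold. On this interval, the effective delay is the average of $\tau$ over finitely many instants, and is a rational multiple of the period.

## IV. Discrete-Time Case

Consider now

$$\Sigma:\quad x(k+1)=f(x(k))+g\big(x(k-d(k))\big),\qquad k\ge0,$$

with nonnegative integer delays. Put $\theta(k)=k-1-d(k-1)$ for $k\ge1$, and define $N$ as before.

**Assumption 3.** The maps $f$ and $g$ are continuous, homogeneous of degree one and order-preserving. The gain $\rho=\inf\{q>0: f(v)+g(v)/q<v\text{ for some }v>0\}$ lies in $(0,1)$.

**Theorem 5.** *Suppose Assumption 3 holds. For every $\ell\ge1$ and $\delta\in(0,1)$ there is $L_0$ with the following property. If $0\le\theta(k+1)-\theta(k)\le\ell$ for all $k$, $\theta(k)\to\infty$, and $\liminf d(k)>L_0$, then for every positive solution there are $c,C>0$ such that*

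$$c\,\rho^{N(k)}\le\|x(k)\|\le C\rho^{(1-\delta)N(k)}.$$

*If also $d(k)\to\infty$, then $\ln\|x(k)\|/N(k)\to\ln\rho$.*

*Proof.* See Appendix F.

## V. Illustrative Examples

### A. Sinusoidal Delays

Let $\tau(s)=a+\frac{b}{2\pi}\sin2\pi s$ with $a>b/2\pi\ge0$. After scaling, this family includes the delay $5+\sin t$ simulated in [6].

For $b\le1$ the delay is FIFO. If also $|a-1|\le b/2\pi$, then $\tau$ takes the value $1$, so $r_-=r_+=1$. By Theorem 2, $L\eta_L\to\ln(1/\rho)$ for every system satisfying Assumption 1. The limit is constant over this range of $a$, although both the mean and the maximum of the delay change.

For $b>1$, hyperbolic parameters $(a,b)$ are dense [23]. Theorems 3 and 4 therefore cover an open dense set of these delays.

### B. A Triangular Delay

Let $\theta$ interpolate linearly the values

$$\theta(0)=-2,\qquad\theta(2/5)=0,\qquad\theta(4/5)=-2,\qquad\theta(1)=-1.$$

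The delay is a triangular wave between $0.4$ and $2.8$ with mean $1.6$. We have $|T'|=5$, and both corners map to the fixed point $0$, which is not a corner. So Assumption 2 holds.

Three of the five intervals $[j/5,(j+1)/5]$ are mapped onto $[-2,-1]$, and the other two onto $[-1,0]$. For uniformly distributed $s$, the integer part of $\theta^k(s)$ is thus a random walk. Consequently,

$$P(\eta)=\ln\frac{3e^{2\eta}+2e^\eta}{5},\qquad \eta^\star=\ln\frac{\sqrt{1+15/\rho}-1}{3},\qquad [r_-,r_+]=[1,2].$$

The effective delay rises from $1.6$ to $2$ as $\rho$ falls from one to zero. For $\rho=5/16$, the rescaled rates are as follows.

| Quantity | Rescaled rate |
|---|---|
| Maximum-delay bound $\ln(1/\rho)/\tau_{\max}$ | $0.415$ |
| Infimum over nonlinear systems (Theorem 2) | $0.582$ |
| Every linear positive system (Theorem 3) | $\ln2\approx0.693$ |
| Constant delay with the same mean | $0.727$ |

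### C. An Exceptional Delay

Now let $\theta$ interpolate $\theta(0)=-2$, $\theta(2/3)=0$ and $\theta(1)=-1$, and consider $\dot x(t)=-x(t)+\rho x(t-\tau_L(t))$. The corner $0$ is fixed by $T$, so Assumption 2 fails. As above, $P(\eta)=\ln((e^{2\eta}+2e^\eta)/3)$. The root of (7) then satisfies $\rho e^{2\eta^\star}\to3$ as $\rho\to0$.

The actual rate is smaller. Put $\varepsilon=1/L$. The operator $\mathcal K$ of Appendix D averages over the chain $y_{j+1}=Ty_j-\varepsilon\xi_j$, where the $\xi_j$ are independent exponential variables of mean one. Near zero, $Ty=3|y|$, so $u_j=|y_j|/\varepsilon$ obeys $u_{j+1}=|3u_j-\xi_j|$. One step carries the constant density $1$ on $[0,\ln2]$ to a density which, on that interval, equals

$$\tfrac13\big(1-\tfrac18e^{u}+\tfrac78e^{-u}\big)\ge\tfrac{19}{48}.$$

Since $\tau(0)=2$, the spectral radius of $\mathcal K$ is at least $\frac{19}{48}\rho e^{\eta(2-O(\varepsilon))}$. Lemma 3 of Appendix D gives $\limsup L\eta_L\le\frac12\ln\frac{48}{19\rho}$. This is less than $\eta^\star$ for small $\rho$, because $48/19<3$.

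So Assumption 2 cannot simply be dropped. Periodic turning points are a known obstruction to stochastic stability [17].

## VI. Conclusions

We have determined the leading-order decay rate under one long delay for homogeneous cooperative systems with Lipschitz FIFO delays, and for linear positive systems with generic periodic delays. In the second case the rate is the root of a pressure equation. For nonlinear systems with periodic delays that are not FIFO, we obtained a sharp bound. We also obtained their exact rate near the stability boundary, under hyperbolicity and condition (8).

The rate of an individual nonlinear system far from that boundary remains undetermined for such delays. Theorem 3 also leaves open the case of several delays, and of smooth delays whose critical points are not attracted to sinks.

## Appendix

### A. Proof of Theorem 1

Extend the delay by $\tau(t)=\tau(0)$ for $t<0$.

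*Lower bound.* The infimum in (2) is not attained, since the inequality there is strict. Proposition 1 thus gives a nonzero $w\ge0$ with $f(w)+g(w)/\rho\ge0$. Scale $w$ so that it lies below the initial function. We claim that $N_+(t)\le k$ implies $x(t)\ge\rho^kw$. This is clear for $k=0$.

Let $k\ge1$, $N_+(t)\le k$ and $s\in[0,t]$. By continuity, each point to the left of $\theta(s)$ is the image of a point to the left of $s$. Hence $N_+(\theta(s))\le k-1$, and $x(\theta(s))\ge\rho^{k-1}w$ by induction. Therefore $\dot x\ge f(x)+\rho^{k-1}g(w)$ on $[0,t]$. The constant $\rho^kw$ is a subsolution of the corresponding equation, which proves the claim.

*Upper bound.* Choose $q\in(\rho,1)$ and $m$ with $q^{m/(m+1)}\le\rho^{1-\delta}$. Choose $v>0$ and $\gamma>0$ with $f(v)+g(v)/q\le-\gamma v$. Put

$$W=\frac{\ln(1/q)}{\gamma},\qquad M(t)=\sup_{s\ge t}\|x(s)\|_\infty^v,\qquad \theta_-(t)=\min_{s\ge t}\theta(s).$$

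The function $M$ is finite because positive multiples of $v$ are supersolutions. The map $\theta_-$ is nondecreasing and $\ell$-Lipschitz. Since $\theta^k([t,\infty))=[\theta_-^k(t),\infty)$, its hop count is $N_-$.

Fix $t\ge W$ and let $b=M(\theta_-(t-W))$. For $s\ge t-W$, both $x(s)$ and $x(\theta(s))$ are at most $bv$. The function $y(s)=b\max\{q,e^{-\gamma(s-t+W)}\}$ satisfies

$$f(yv)+bg(v)\le y\,\big(f(v)+g(v)/q\big)\le-\gamma yv\le\dot yv .$$

By comparison, $x(s)\le y(s)v$ for $s\ge t-W$. Thus

$$M(t)\le q\,M(\vartheta(t)),\qquad\text{where }\vartheta(t)=\theta_-(t-W). \tag{9}$$

The Lipschitz bound gives $\vartheta^j(t)\ge\theta_-^j(t)-j\ell^jW$. Let $L_0=m\ell^mW$, and take $t_0\ge L_0+W$ such that $\tau\ge L_0$ on $[t_0,\infty)$. If $\theta_-^m(t)\ge t_0$, then (9) can be applied $m$ times, and

$$\vartheta^m(t)\ge\theta_-^m(t)-L_0\ge\theta_-^{m+1}(t).$$

Hence $M(t)\le q^mM(\theta_-^{m+1}(t))$. This step is available whenever $N_-(t)>m+N_-(t_0)$, and it lowers $N_-$ by $m+1$. Repeating it gives $M(t)\le Cq^{mN_-(t)/(m+1)}$, which proves (3). If $\tau(t)\to\infty$, then (3) holds for every $\delta$, and the last assertion follows. ∎

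### B. Proof of Theorem 2

(a) The access map $\theta_L(t)=L\theta(t/L)$ has a Lipschitz constant $\ell$ independent of $L$. Its hop count $k=N(t)$ satisfies $D_{k-1}(t/L)<t/L\le D_k(t/L)$. So, as $t\to\infty$,

$$\frac{t}{L}\Big(\frac1{r_+}-o(1)\Big)\le N_-(t)\le N_+(t)\le\frac tL\Big(\frac1{r_-}+o(1)\Big).$$

Apply Theorem 1 and let $\delta\to0$.

(b) Write $(a)_+=\max\{a,0\}$ and consider

$$\dot x_1=K\big(\rho x_2(\theta_L(t))-x_1\big),\qquad \dot x_2=h(x):=x_1-x_2+K\frac{(x_1-x_2)_+^2}{\sqrt{x_1^2+x_2^2}} .$$

The function $h$ is homogeneous and $C^1$ away from the origin, and $\partial h/\partial x_1\ge1$ on the orthant. The vectors $v=(1-\epsilon,1)$ show that the gain is at most $\rho$. Proposition 1 with $w=(1,1)$ shows that it is at least $\rho$.

Let $z$ solve $\dot z_1=K(1-z_1)$, $\dot z_2=h(z)$, $z(0)=0$. At each fixed positive time, $z\to(1,1)$ as $K\to\infty$. Fix $K$ so that $z_2(\delta/\ell)\ge e^{-\delta}$.

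Define the nondecreasing map $\sigma(t)=\max\{s:\theta_L(s)\le t\}$, and let $t\ge0$. Since $\dot x_2\ge-x_2$, we have $x_2\ge e^{-\delta}x_2(t)$ on $[t,t+\delta]$. The map $\theta_L$ sends $[\sigma(t),\sigma(t)+\delta/\ell]$ into this interval. Comparison with a multiple of $z$ gives

$$x_2\big(\sigma(t)+\delta/\ell\big)\ge\rho e^{-2\delta}x_2(t).$$

Iterating, we obtain times $t_k\ge\sigma^k(0)$ with $x_2(t_k)\ge(\rho e^{-2\delta})^kx_2(0)$.

Every $s$ with $\theta_L^k(s)\le0$ satisfies $s\le\sigma^k(0)$. By periodicity, there is such an $s$ with $s\ge L(\max D_k-1)$. Hence $t_k\ge L(kr_+-1)$, and (b) follows. ∎

### C. Proof of Proposition 3

For a hyperbolic map, the complement of the basins contains no critical point, and its periodic orbits are repelling. This proves the first assertion.

Now fix $m\ge2$ nodes, with spacings $\Delta_j$. A piecewise linear profile is determined by the offset $a=\tau(0)$ and the slopes $\lambda_j$ of $\theta$, which lie in the hyperplane $\sum_j\lambda_j\Delta_j=1$. Almost everywhere, no slope vanishes. A multiplier is a monomial in the slopes. It vanishes somewhere on the hyperplane, so it equals $\pm1$ only on a null set.

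For a prescribed sequence of linear pieces of $\theta$, the $k$th iterate of a node is affine in $a$. The coefficient of $a$ is a polynomial in $\lambda$ that equals $-k$ at $\lambda=\mathbf 1$. There are countably many such sequences. So for almost every $\lambda$, only countably many offsets make a node periodic.

Finally, each sink attracts a corner, so there are finitely many sinks. To see this, let $J$ be the component of the basin containing a point of a sink of period $k$. It is not the whole circle, because $T$ is onto. If the basin contained no corner, $T^k$ would be an affine contraction on $J$. The endpoints of $J$ would then belong to the basin, which is impossible. ∎

### D. Proof of Theorem 3

We first show that the growth rate (6) is robust to arbitrary small time shifts. We then write the solution of (5) as a positive mixture of such shifts.

The first lemma is of a known type; compare [25]. We include a proof.

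**Lemma 1.** *If $T$ has a periodic point, then every non-atomic ergodic invariant probability measure $\mu$ is a weak limit of measures equidistributed on periodic orbits.*

*Proof.* Lift $\mu$ to a periodic measure on $\mathbb R$. Fix an integer $M\ge4$, and cut $\mathbb R$ by a periodic grid into closed cells of measure $1/M$. Call two points *close* if the interval between them has measure at most $3/M$.

For $h>0$, consider the closed set of $u\in\mathbb T$ with $\min\{\mu[u-h,u],\mu[u,u+h]\}\le3/M$. Its measure tends to zero as $M\to\infty$, because only countably many points of the support have a null one-sided neighborhood. A point close to a point outside this set is within distance $h$ of it. It therefore suffices to find, for each $M$, a $\mu$-generic point $x$ with the following property: for arbitrarily large $k$, some fixed point of $T^k$ stays close to $x$ at times $0,\dots,k-1$.

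*Case 1: Some cell $J$ has $\mu(\theta^kJ)\le3/M$ for all $k$.* The interior of $J$ contains a generic recurrent point. By Proposition 2(a), it also contains a periodic point. These two points stay close forever.

*Case 2: Every cell has an iterate of measure greater than $3/M$.* The number of iterations needed is bounded. Let $x$ be generic and $x_k=\theta^k(x)$. Call an interval *anchored at time $k$* if it joins $x_k$ to a grid point, contains a cell, and has measure at most $2/M$. Every interval that contains $x_k$ and has measure greater than $3/M$ contains an anchored one.

Start with an anchored interval and iterate it until its measure first exceeds $3/M$. Choose an anchored subinterval of the image, and repeat. This produces anchored intervals at times with bounded gaps. Classify them by their grid endpoint modulo one and by the side on which they lie. Some class has positive upper density.

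The lengths in this class do not converge, since otherwise $\mu$ would have an atom. So one member is contained, modulo one, in infinitely many later members. Each such inclusion closes a chain of interval coverings. By the intermediate value theorem, a periodic point follows this chain, and it stays close to the orbit of $x$ throughout. ∎

A *$\delta_0$-orbit* is a sequence $y_j=Ty_{j-1}-\delta_j$ with $|\delta_j|\le\delta_0$. Fix $\eta\ge0$. For a sequence of shifts $\delta=(\delta_j)$, put

$$I_k(\delta)=\int_{\mathbb T}\exp\Big(\eta\sum_{j=0}^{k-1}\tau(y_j)\Big)\,dy_0 .$$

We record how such orbits behave near sinks. Any compact subset of the basins lies in an open set $U$ with three properties: $U$ is a finite union of arcs with disjoint closures and contains the sinks, $\overline U$ lies in the basins, and $T\overline U\subset U$. To construct $U$, take a high preimage of a small trapping neighborhood of the sinks and pass to a finite subcover. Convergence to the sinks is uniform on $\overline U$. Hence, for each $\gamma>0$ and all small $\delta_0$:

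- **(S1)** A $\delta_0$-orbit that enters $U$ stays there, and the sum of $\tau$ over $k$ consecutive points in $U$ is at most $k(r_a+\gamma)+C$.
- **(S2)** Along a $\delta_0$-orbit starting sufficiently near a sink with average $r_a$, the sum of $\tau$ over the first $k$ points is at least $k(r_a-\gamma)-C$.

**Lemma 2.** *Under Assumption 2, the limit (6) exists. For every $\gamma>0$ there are $\delta_0,C>0$ such that, for all $k$ and all shifts with $|\delta_j|\le\delta_0$,*

$$C^{-1}e^{k(P(\eta)-\gamma)}\le I_k(\delta)\le Ce^{k(P(\eta)+\gamma)}. \tag{10}$$

*Proof.* If $r_-=r_+$, then $D_k/k$ converges uniformly to a constant, and (10) follows by continuity on blocks of a fixed large length. Otherwise, take a rational number $p/k\in(r_-,r_+)$. Then $D_k$ takes the value $p$, so $T$ has a periodic point and Lemma 1 applies.

Let $P_*$ be the supremum of the numbers $p$ for which there are $c,\delta_0>0$ such that $I_k(\delta)\ge ce^{kp}$ for all $k$ and all shifts bounded by $\delta_0$. It suffices to show that, for each $\gamma>0$ and all sufficiently small shifts,

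$$I_k(\delta)\le Ce^{k(P_*+4\gamma)}. \tag{11}$$

Indeed, zero shifts then give $P(\eta)=P_*$, and (10) follows.

*Step 1: An upper bound by words.* Choose $U$ as above, containing all zeros of the one-sided derivatives of $T$. If there is no sink, take $U=\emptyset$. On $X=\mathbb T\setminus U$, the function $\omega=e^{\eta\tau}/|T'|$ is bounded above and away from zero.

Divide $X$ into closed arcs $X_1,\dots,X_q$ with disjoint interiors such that:

- $T$ is $C^1$ and injective on $X_i$;
- $X_i$ and $TX_i$ are shorter than $1/2$;
- $\ln\omega$ varies by at most $\gamma$ on $X_i$;
- no endpoint of $X_i$ is periodic.

The last requirement can be met. Corners and boundary points of $U$ are not periodic, and Assumption 2a) makes the set of periodic points countable. Let $\omega_i$ be the maximum of $\omega$ on $X_i$.

A word $\alpha=i_0\dots i_{k-1}$ is *admissible* if the cylinder

$$Z_\alpha=\{y:T^jy\in X_{i_j},\ 0\le j<k\}$$

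is nonempty. Both $Z_\alpha$ and $Y_\alpha=T^kZ_\alpha$ are then closed arcs or points. The *weight* of $\alpha$ is $\prod_j\omega_{i_j}$. Let $W_k$ be the sum, and $V_k$ the maximum, of the weights of admissible words of length $k$. Both sequences are submultiplicative. Denote their exponential growth rates by $P_1$ and $P_2$, so that $P_1\ge P_2$.

Define the transfer operators

$$\mathcal L_\delta u(z)=\sum_{y\in X,\ Ty-\delta=z}\omega(y)u(y).$$

By a change of variables, the orbits with $y_0,\dots,y_{k-1}\in X$ contribute

$$J_k=\int_{\mathbb T}\mathcal L_{\delta_k}\cdots\mathcal L_{\delta_1}1$$

to $I_k(\delta)$. Fix $m$ with $W_m\le e^{m(P_1+\gamma)}$. By compactness, if $\delta_0$ is small, every word of length $m$ followed by a $\delta_0$-orbit is admissible. Each word supplies at most one preimage of a given point. So any product of $m$ of the operators has $L^\infty$ norm at most $W_m$, and $J_k\le Ce^{k(P_1+\gamma)}$.

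Split the orbits according to their entrance time into $U$, and use (S1). This gives

$$I_k(\delta)\le C\exp\big(k(\max\{\eta r_a,P_1\}+2\gamma)\big),$$

where $\eta r_a$ is omitted if there is no sink. By (S2), $\eta r_a\le P_*$. To prove (11), it remains to show that $P_1\le P_*+2\gamma$.

*Step 2: Horseshoes give lower bounds.* Suppose there are a closed arc $Z$ and a set of distinct words of a common length $k$, with total weight at least $e^{kp}$, such that $T^k(Z\cap Z_\alpha)$ contains $Z$ in its interior for each of these words $\alpha$.

The corresponding inverse branches carry $Z$ through the interiors of the arcs $X_i$ and into the interior of $Z$. This remains true under all sufficiently small shifts, and different words give different preimages. Therefore

$$\mathcal L_{\delta_k}\cdots\mathcal L_{\delta_1}1_Z\ge e^{k(p-\gamma)}1_Z .$$

Iterating gives $P_*\ge p-\gamma$. We will construct such a horseshoe with $p=P_1-\gamma$.

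*Step 3: The case $P_1>P_2$.* An orbit visits each endpoint of the partition at most once. So a point belongs to at most $4^q$ cylinders of any given length. Choose a new $m$ so large that

$$b:=2\cdot4^qV_m<e^{mP_1},$$

and call admissible words of length $m$ *blocks*.

A block $\beta$ can follow a word $\alpha$ exactly when $Z_\beta$ meets $Y_\alpha$. Call this extension *full* if $Z_\beta\subset\operatorname{int}Y_\alpha$. In that case $Y_{\alpha\beta}=Y_\beta$, so further extensions do not depend on $\alpha$. If the extension is not full, $Z_\beta$ contains an endpoint of $Y_\alpha$. The blocks giving non-full extensions thus have total weight at most $b$.

Cut each admissible sequence of blocks just before every full extension. This decomposes it uniquely into *segments*. Segments of $j$ blocks with a given first block have total weight at most $V_mb^{j-1}$.

Let $H(z)$ be the following matrix indexed by blocks. Its $(\beta,\beta')$ entry is the sum of $z^j$ times the weight, over all $j$ and all segments of $j$ blocks that start with $\beta$ and have $\beta'$ as a full extension. For $0<z<1/b$ these entries are finite, and the decomposition gives

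$$\sum_{k\ge1}W_{km}z^k\le C\sum_{i\ge0}\mathbf 1^\top H(z)^i\mathbf 1 .$$

The left side diverges at $z=e^{-mP_1}$, since $W_k\ge e^{kP_1}$. So $H(e^{-mP_1})$ has spectral radius at least one.

At the larger value $z_1=e^{-m(P_1-\gamma)}$, finitely many segments therefore suffice to give a matrix $\tilde H$ with spectral radius greater than one. For some block $\beta$, the entry $(\tilde H^i)_{\beta\beta}$ grows exponentially along a subsequence. The words that it counts have only $O(i)$ different lengths. Hence, for some $j$, those made of $j$ blocks have total weight at least $z_1^{-j}$. They are distinct, start with $\beta$, and have $\beta$ as a full extension. They form the required horseshoe on $Z=Z_\beta$.

*Step 4: The case $P_1=P_2$.* Let $\psi(y)=\max\{\ln\omega_i:y\in X_i\}$. This function is bounded on $X$ and continuous except at finitely many non-periodic points. Those points have measure zero for every invariant measure.

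Take a weak limit of the empirical measures of orbit segments that realize $V_k$. It is an invariant measure on $X$ for which the mean of $\psi$ is at least $P_2$. Some ergodic component $\mu$ has the same property.

If $\mu$ has an atom, it is carried by a periodic orbit in $X$. Otherwise, Lemma 1 approximates it by periodic orbits. These are eventually different from the finitely many sinks, and so lie in $X$. In both cases, $X$ contains a periodic orbit on which the mean of $\psi$ is at least $P_1-\gamma$. This orbit is repelling by Assumption 2a). A small arc around one of its points gives the required horseshoe, with a single word. ∎

We return to system (5). Put $\varepsilon=1/L$, and take $L$ so large that $A+\varepsilon\eta I$ is Hurwitz. Let $Q(\xi)=e^{(A+\varepsilon\eta I)\xi}B\ge0$, and define

$$\mathcal Vp(s)=e^{\eta\tau(s)}p(\theta(s)),\qquad \mathcal Sp(s)=\int_0^\infty Q(\xi)\,p(s-\varepsilon\xi)\,d\xi,\qquad\mathcal K=\mathcal S\mathcal V .$$

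Let $R_\varepsilon$ be the spectral radius of $\mathcal K$ on $C(\mathbb T,\mathbb R^n)$. The next lemma does not use Assumption 2.

**Lemma 3.** *If $R_\varepsilon<1$, then $L\eta_L\ge\eta$. If $R_\varepsilon>1$, then $L\eta_L\le\eta$.*

*Proof.* Let $u(s)=e^{\eta s}x(Ls)$ for $s\ge0$, and $u(s)=0$ for $s<0$. Variation of constants gives $u=b+\mathcal Ku$ on $\mathbb R$, where $b$ is bounded and comes from the initial function. Since $\min\tau>0$, at each $s$ we have $\mathcal K^ku(s)=0$ for large $k$. Hence

$$0\le u=\sum_k\mathcal K^kb\le C\sum_k\mathcal K^k\mathbf 1,$$

which is bounded if $R_\varepsilon<1$.

The operator $\mathcal K$ is positive. It is also compact, because it maps bounded sets to sets that are bounded in $C^1$. If $R_\varepsilon>1$, the Krein–Rutman theorem gives a nonzero periodic $p\ge0$ with $\mathcal Kp=R_\varepsilon p$. Then $z(t)=e^{-\eta t/L}p(t/L)$ solves (5) with $B$ replaced by $B/R_\varepsilon$. So $z$ is a subsolution of (5), and every positive solution dominates a positive multiple of it. ∎

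By Lemma 3 and Remark 2, the theorem follows once we show that

$$\lim_{\varepsilon\to0}R_\varepsilon=\rho\,e^{P(\eta)}. \tag{12}$$

Fix $\gamma>0$ and take $\delta_0$ from Lemma 2. Write $\mathcal S=\mathcal S_0+\mathcal S_1$, where $\mathcal S_0$ integrates over $\xi\le\delta_0/\varepsilon$, and let $\mathcal K_i=\mathcal S_i\mathcal V$. As $\varepsilon\to0$,

$$G_\varepsilon:=\int_0^{\delta_0/\varepsilon}Q(\xi)\,d\xi\to-A^{-1}B .$$

By Fubini's theorem,

$$\int_{\mathbb T}\mathcal V\mathcal K_0^k\mathbf 1=\int_{[0,\delta_0/\varepsilon]^k}I_{k+1}(\varepsilon\xi_1,\dots,\varepsilon\xi_k)\,Q(\xi_1)\cdots Q(\xi_k)\mathbf 1\,d\xi .$$

All factors are nonnegative, so (10) gives

$$c\,e^{k(P(\eta)-\gamma)}G_\varepsilon^k\mathbf 1\le\int_{\mathbb T}\mathcal V\mathcal K_0^k\mathbf 1\le Ce^{k(P(\eta)+\gamma)}G_\varepsilon^k\mathbf 1 . \tag{13}$$

Since $\mathcal K\ge\mathcal K_0$, the first inequality yields $\liminf R_\varepsilon\ge\rho e^{P(\eta)-\gamma}$.

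For the opposite bound, note that $Q$ decays exponentially, uniformly for small $\varepsilon$. As operators from $L^1(\mathbb T)$ to $L^\infty(\mathbb T)$, $\mathcal S$ and $\mathcal S_1$ therefore have norms at most $C/\varepsilon$ and $Ce^{-c/\varepsilon}$, respectively. Fix $z>0$ with $z\rho e^{P(\eta)+\gamma}<1$. For small $\varepsilon$, (13) gives

$$\sum_kz^k\|\mathcal K\mathcal K_0^k\|\le C/\varepsilon,\qquad\sum_kz^{k+1}\|\mathcal K_1\mathcal K_0^k\|\le Ce^{-c/\varepsilon}<1 .$$

Expand $\mathcal K(\mathcal K_0+\mathcal K_1)^k$ into products $(\mathcal K\mathcal K_0^{k_0})(\mathcal K_1\mathcal K_0^{k_1})\cdots(\mathcal K_1\mathcal K_0^{k_j})$. Summing a geometric series in $j$ shows that $\sum_kz^k\|\mathcal K^{k+1}\|<\infty$. Hence $R_\varepsilon\le1/z$, and $\limsup R_\varepsilon\le\rho e^{P(\eta)+\gamma}$. Letting $\gamma\to0$ proves (12). ∎

### E. Proof of Theorem 4

*Step 1: Scalar comparison.* Let $a_i=-f_i(v)/v_i>0$. At almost every $t$, the derivative of $M(t)=\max_ix_i(t)/v_i$ equals that of a maximizing component $i$. By Assumption 1 and (8),

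$$\dot M(t)\le a_i\big(\rho M(t-\tau_L(t))-M(t)\big).$$

The function $\min_ix_i/v_i$ satisfies the reverse inequality, with a minimizing index.

Put $s=t/L$ and $\varepsilon=1/(L\min_ia_i)$. Up to constant factors, $\|x(Ls)\|$ then lies between the solutions of two equations of the form

$$\varepsilon u'(s)=a(s)\big(\rho u(\theta(s))-u(s)\big),\qquad u=1\text{ on }(-\infty,0],$$

with measurable $a:\mathbb R\to[1,\kappa]$. We estimate $u$ uniformly in $a$.

Define a random chain by $y_1=s-\varepsilon\xi_1$ and $y_{k+1}=\theta(y_k)-\varepsilon\xi_{k+1}$. A shift starting at the point $p$ has hazard rate $a(p-\varepsilon\xi)$. Given the past, each $\xi_k$ thus has a density between $e^{-\kappa\xi}$ and $\kappa e^{-\xi}$, and a tail bounded by $e^{-\xi}$. Variation of constants gives

$$u(s)=\mathbb E\rho^\nu,\qquad \nu=\#\{k:y_k>0\}.$$

*Step 2: Lower bound on $u$.* Let $s$ lie, modulo one, on a sink with average $r_a$. The first $k$ shifts are all at most $\delta_0$ with probability at least $(1-e^{-\delta_0/\varepsilon})^k$. By (S2),

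$$u(s)\ge\big(\rho(1-e^{-\delta_0/\varepsilon})\big)^{s/(r_a-\gamma)+C}.$$

Hence $\limsup L\eta_L\le\ln(1/\rho)/r_a$. The existence of a sink is shown in the next step.

*Step 3: Geometry of the repelling set.* Let $\Gamma$ be the complement of the basins. It is compact and invariant under both $T$ and $T^{-1}$. It has empty interior: an arc in $\Gamma$ would expand to cover the circle, and a map of degree one cannot expand everywhere. In particular, there is a sink.

Every short arc meeting $\Gamma$ is mapped by some iterate onto an arc of definite length. The distortion is bounded, because $T$ is $C^2$ and the intermediate lengths grow geometrically. The image contains a gap of $\Gamma$ of definite length. Pulling this gap back gives $c_0>0$ such that every arc of small length $\varepsilon$ contains a subarc of length $c_0\varepsilon$ at distance at least $c_0\varepsilon$ from $\Gamma$.

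Let $d(y)=\operatorname{dist}(y,\Gamma)$, and take $m$ from Definition 1. For $y$ near $\Gamma$, pull back the point of $\Gamma$ nearest to $T^my$. This shows that $d(T^my)\ge3d(y)$. Fix the set $U$ of (S1) so large that this inequality holds outside $U$.

*Step 4: Uniform escape.* We claim that, from any starting point and for small $\varepsilon$,

$$\Pr(y_1,\dots,y_k\notin U)\le C\varepsilon^{-1}e^{-c_1k}, \tag{14}$$

where $c_1>0$ depends only on $\tau$ and $\kappa$.

Let $\ell\ge1$ be a Lipschitz constant of $\theta$, and put $d_k=d(y_k)/\varepsilon$. If $y_k\notin U$, then

$$d_{k+m}\ge3d_k-\zeta,\qquad \zeta=\ell^m(\xi_{k+1}+\dots+\xi_{k+m}).$$

Let $R=4m\ell^m$, so that the conditional mean of $\zeta$ is at most $R/4$. Set $\Psi_k=\min\{1,R/d_k\}$ before the first visit to $U$, and $\Psi_k=0$ from that visit on. Write $\mathbb E_k$ for expectation given the chain up to time $k$.

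If $d_k\ge R$ and $\Psi_k>0$, Markov's inequality gives

$$\mathbb E_k\Psi_{k+m}\le\frac{R}{2d_k}+\frac{\mathbb E_k\zeta}{d_k}\le\frac34\Psi_k .$$

In all other cases, $\mathbb E_k\Psi_{k+m}\le\Psi_k$ trivially.

Now suppose $d_k<R$ and $\Psi_k=1$. By Step 3, $d_{k+m}\ge c_0$ with probability at least $c_0e^{-\kappa}$. Fix $j$ with $2^jc_0\ge2R$. With probability bounded below, each of the next $j$ blocks of $m$ steps has $\zeta\le c_0$. On this event, the chain either enters $U$ or at least doubles its distance from $\Gamma$ in each block. Thus $\Psi_{k+(j+1)m}\le1/2$.

In every case, therefore, $\mathbb E_k\Psi_{k+(j+1)m}\le(1-c)\Psi_k$. Since $\Psi_k\ge\varepsilon$ before the first visit to $U$, (14) follows.

*Step 5: Upper bound on $u$.* Put $\rho_0=\exp(-c_1r_a/\max\tau)$. Let $\rho>\rho_0$ and $0<\eta<\ln(1/\rho)/r_a$. Then $\eta\max\tau<c_1$. Choose $\gamma>0$ with $\rho e^{\eta(r_a+2\gamma)}<1$, and $\delta_0\le\gamma$ as in (S1). Since $\nu=k$ implies $y_{k+1}\le0$,

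$$u(s)\le e^{-\eta s}\sum_{k\ge0}\rho^k\,\mathbb E\,e^{\eta(s-y_{k+1})}. \tag{15}$$

Cut the chain at the shifts exceeding $\delta_0$. Each such shift contributes a factor at most $Ce^{-c/\varepsilon}$ to the expectation. Between two cuts, the chain spends some initial steps outside $U$ and the remaining steps inside. By (14) and (S1), a run of $k$ steps contributes at most

$$C\varepsilon^{-1}(k+1)\,e^{\eta k(r_a+2\gamma)}.$$

After multiplication by $\rho^k$, these terms sum to at most $C/\varepsilon$. The series in (15) is thus dominated by a geometric series with ratio $C\varepsilon^{-1}e^{-c/\varepsilon}$. For small $\varepsilon$, it is bounded uniformly in $s$. Hence $\liminf L\eta_L\ge\eta$, which completes the proof. ∎

### F. Proof of Theorem 5

A continuous, homogeneous, order-preserving map $F$ of the orthant has a nonnegative eigenvector with eigenvalue $\inf_{v>0}\max_iF_i(v)/v_i$ [24, Chapter 5]. For $F=f+g/\rho$, this number is at least one. So some nonzero $w\ge0$ satisfies $f(w)+g(w)/\rho\ge w$. Scale $w$ to lie below the initial data. Since $N$ is nondecreasing and $N(\theta(k))=N(k)-1$, induction gives

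$$x(k)\ge\rho^{N(k)}f(w)+\rho^{N(k)-1}g(w)\ge\rho^{N(k)}w .$$

For the upper bound, take $q$ and $m$ as in Appendix A. Choose $v>0$ and $\gamma\in(0,1)$ with $f(v)+g(v)/q\le\gamma v$, and an integer $W$ with $\gamma^W\le q$. Let $M(k)=\sup_{j\ge k}\|x(j)\|_\infty^v$, which is finite because $f(v)+g(v)\le v$. For $k>W$, induction on $i$ gives

$$x(k-W+i)\le\max\{q,\gamma^i\}\,M(\theta(k-W))\,v .$$

So (9) holds with $\theta_-=\theta$. The argument following (9) uses only that this map is nondecreasing and $\ell$-Lipschitz and that $k-\theta(k)\ge L_0$ for large $k$. It therefore applies unchanged. ∎
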